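# Signature Methods for Valuated Matroids

Claude

*Autonomous unpublished manuscript*

Balinski's signatures guide pivots on the dual transportation polyhedron. This paper extends them to the dual polyhedra of valuated matroids and of M-convex functions with full-dimensional domain, where a vertex need have neither a tree nor a signature in his sense. Any two vertices of the polyhedron of a connected valuated matroid of rank $r$ on $n$ elements are at most $12(r-1)(n-r-1)$ pivots apart, and $(r-1)(n-r-1)$ pivots can be necessary. The method also gives a dual simplex algorithm of at most $(n-1)(n-2)$ pivots for gross substitutes markets with $n$ goods, and for valuated matroid intersection when nonbases are allowed at a prohibitive cost.

*"Signatures of all things I am here to read."*

J. JOYCE (1922).

CAN a signature method do without trees? Balinski [1985] labeled each dual feasible tree of the assignment problem by the degrees of its row nodes. Steering by these labels alone, he reached an optimum in at most $(n-1)(n-2)/2$ pivots. The labels also show that the dual transportation polyhedron with $n$ rows and $r$ columns has diameter at most $(n-1)(r-1)$ (Balinski [1984]).

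The assignment problem has since been recognized as the simplest member of a large family. The family includes weighted matroid intersection (Frank [1981]), the intersection of valuated matroids (Dress and Wenzel [1992], Murota [1996]), and markets with gross substitutes (Fujishige and Yang [2003]). Each is governed by an M-convex function (Murota [2003]) and has a dual polyhedron. For a valuated matroid, the vertices and bounded edges of that polyhedron are those of its tropical linear space (Speyer [2008]). There may be $\binom nr$ facets and $\binom{n-2}{r-1}$ vertices, so even the Hirsch bound would be exponential.

I show that the largest diameter is quadratic. It lies between $(r-1)(n-r-1)$ and twelve times that number. The factor drops to two when every $r$-set has a finite value. The proofs never use the costs, so they hold for all matroid subdivisions, regular or not. I also obtain dual simplex methods: $O(n^2)$ pivots for the optimization problems just named, and $O(nr+n^3\log n)$ improving pivots for any bounded linear objective.

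I know of no earlier quadratic bound for this class. Balinski's theorem applies to linear spaces that come from a matrix, and locally around one basis (Rincón [2013], Fink and Rincón [2015]). Repeating it along a sequence of basis exchanges gives a cubic bound. Curvature estimates (Dadush and Hähnle [2016]) also give polynomials of higher degree. The algorithms of Frank and of Murota are polynomial but do not move from vertex to vertex. Barahona and Cunningham [1984] give a simplex method for a different linear program, that of submodular flows. The diameter studied by Early and Lam [2026] is a metric width, not a number of edges.

Two ideas replace the trees. The first is to carry only a *partial* signature and enlarge it one unit at a time. The second is to allow *fractional* units, beginning with halves. The count of pivots by shrinking sets is modeled on Balinski's. The inequalities defining a signature of order 1 are the "dragon marriage" conditions of Postnikov [2009], and partial signatures are the integer points of a Dilworth truncation (Edmonds [1970]). Refining the unit by halving is the scaling of Edmonds and Karp [1972]. The partitions that arise on the way are of the kind studied by Narayanan [1991].

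The results have limits. I determine the order of the largest diameter but not its exact value. For arbitrary objectives I do not reach a quadratic bound. And I count pivots, not arithmetic operations.

## 1. LAYING THE GROUND

Let $E=\{1,\dots,n\}$ with $n\ge2$. Write $x(F)=\sum_{i\in F}x_i$, let $\mathbf e_i$ be the $i$th unit vector, and let $\mathbf 1$ be the vector of ones. A *rank function* is an integer-valued, nondecreasing, submodular function $\rho$ on the subsets of $E$, with $\rho(\emptyset)=0$. Put $r=\rho(E)$. Its *base polytope* is
$$P(\rho)=\{\mathbf x;\ x(E)=r,\ x(F)\le\rho(F)\text{ for all }F\subseteq E\}.$$
The restriction of $\rho$ to $Z$ is written $\rho|Z$. The contraction $\rho/Z$ is defined on $E\setminus Z$ by $(\rho/Z)(X)=\rho(X\cup Z)-\rho(Z)$.

A nonempty set is *connected* if it has no partition into two nonempty parts whose ranks add up to its own. The *components* of $\rho$ are its maximal connected sets. They partition the ground set, and $\rho$ is the direct sum of its restrictions to them. Let $\kappa(\rho)$ be their number. I use three standard facts (Edmonds [1970], Fujishige [2005]).

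(a) The vertices of $P(\rho)$ are integral. For any chain of sets, some point of $P(\rho)$ has $x(F)=\rho(F)$ for every $F$ of the chain.

(b) The face on which $x(Z)=\rho(Z)$ is $P(\rho|Z)\times P(\rho/Z)$.

(c) The dimension of $P(\rho)$ is $n-\kappa(\rho)$.

Fix a base polytope $P=P(\rho_0)$ of dimension $n-1$. A *subdivision* is a finite family of base polytopes of dimension $n-1$, the *cells*, which meet face to face and have union $P$. I name a cell by its rank function $\rho$. Thus $\rho\le\rho_0$, the set $E$ is connected for $\rho$, and $\rho(F)\ge1$ for every nonempty $F$. The *matroid case* is that in which $\rho_0(\{i\})=1$ for every $i$.

A *pivot* passes from a cell to another that shares a facet with it. The *diameter* of the subdivision is the least number of pivots that suffices to join any two cells. A pivot that leaves $\rho$ through the facet $x(F)=\rho(F)$ is *toward* $\mathbf b$ if $b(F)>\rho(F)$.

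Here is the connection with linear programming. Let $c$ be an M-convex function on the integer points of $P$. For each $\mathbf u$, the minimizers of $c(\mathbf x)-\mathbf u\mathbf x$ are the integer points of a base polytope (Murota [2003], Chapter 6). Those of these polytopes that have dimension $n-1$ form a subdivision. In the matroid case $c$ is a *valuated matroid*. The *dual polyhedron* is
$$D(c)=\{(\mathbf u,v);\ u_1=0,\ \mathbf u\mathbf x+v\le c(\mathbf x)\text{ for all integer }\mathbf x\in P\}.$$
Its vertices correspond to the cells and its bounded edges to the pivots. Apart from the normalization $u_1=0$, a pivot through $x(F)=\rho(F)$ raises $\mathbf u$ on $F$ by some $\delta>0$ and lowers $v$ by $\delta\rho(F)$. For $\mathbf b\in P$, the objective $\mathbf b\mathbf u+v$, which is to be maximized, therefore changes by
$$\delta\,(b(F)-\rho(F)).\tag{1}$$
A vertex is optimal exactly when its cell contains $\mathbf b$.

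Let $q$ be a positive integer and $\mathbf a$ a vector of nonnegative integers. Think of $a_i$ as a number of *tokens* placed on $i$. Say that $\rho$ *admits* $\mathbf a$ *at order* $q$ if
$$a(F)\le q\rho(F)-1\quad\text{for every nonempty }F\subseteq E.\tag{2}$$
A nonempty set is *tight* if it gives equality. If $E$ is tight, so that there are $qr-1$ tokens, then $\mathbf a$ is a *signature of order* $q$. Every cell admits $\mathbf 0$, and whatever a cell admits, $\rho_0$ admits too.

In the transportation problem, $E$ is the set of rows, and $c(\mathbf x)$ is the least cost of assigning the $r$ columns so that row $i$ receives $x_i$ of them. At a dual feasible tree, $\rho(F)$ is the number of columns adjacent to $F$. Balinski's row degrees, each diminished by 1, form a signature of order 1.

LEMMA 1. *Let $\rho$ admit $\mathbf a$ at order $q$.*

(i) *Tight sets are connected, and the union of two intersecting tight sets is tight.*

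(ii) *If $\mathbf a$ is a signature, then $(\mathbf a+\frac1n\mathbf 1)/q$ is in the relative interior of $P(\rho)$. Hence no two cells share a signature of order $q$.*

*Proof.* If $Z$ splits into two parts with additive ranks, then (2) applied to each part gives $a(Z)\le q\rho(Z)-2$. So tight sets are connected. The slack $q\rho(F)-1-a(F)$ is submodular, and nonnegative on nonempty sets. If it vanishes on two intersecting sets, it therefore vanishes on their union.

The point in (ii) has coordinate sum $r$, and $a(F)+|F|/n<q\rho(F)$ for every nonempty $F\ne E$. ∎

Thus $\rho$ admits $\mathbf a+\mathbf e_i$ unless $i$ lies in a tight set. In that event there is a largest tight set containing $i$. Call it the *blocker* of $i$.

## 2. ADDING ONE TOKEN

Suppose the current cell admits $\mathbf a$ at order $q$, and a token is to be added on $i$. Suppose also that there is a *guide*, a point $\mathbf b\in P$ such that
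$$\mathbf a+\mathbf e_i\le q\mathbf b,\quad\text{with strict inequality in coordinate }i.\tag{3}$$

The method repeats one step for as long as $i$ has a blocker.

*Step.* Let $Z$ be the blocker of $i$ in the current cell $\rho$. Choose a component $K$ of $\rho/Z$ with $b(K)<(\rho/Z)(K)$. Put $F=E\setminus K$, and pivot through $x(F)=\rho(F)$.

LEMMA 2. *The step can be carried out, and it is a pivot toward $\mathbf b$. The new cell $\rho'$ admits $\mathbf a$. If $i$ has a blocker $Z'$ in $\rho'$, then $Z'\subseteq Z$, $\rho'(Z')=\rho(Z')$, and*
$$\kappa(\rho'/Z')\le\kappa(\rho/Z)+\kappa\big((\rho|Z)/Z'\big)-1.\tag{4}$$

*Proof.* By (3), $qb(Z)>a(Z)+1=q\rho(Z)$. Hence $Z\ne E$ and $b(E\setminus Z)<r-\rho(Z)$. The ranks of the components of $\rho/Z$ add up to $r-\rho(Z)$, so a suitable $K$ exists. Since $(\rho/Z)(K)=r-\rho(F)$, it follows that $b(F)>\rho(F)$.

Next, $x(F)=\rho(F)$ is a facet. By (b) and (c) it is enough that $\rho/F$ and $\rho|F$ be connected. The first equals $(\rho/Z)|K$, which is connected. Suppose $F$ splits into nonempty parts $F_1,F_2$ with additive ranks. The connected set $Z$ lies in one part, say $F_1$. Because $K$ is a component of $\rho/Z$,
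$$\rho(E)-\rho(E\setminus F_2)=\rho(F)-\rho(F_1)=\rho(F_2).$$
This contradicts the connectedness of $E$. So the face is a facet. The point $\mathbf b\in P$ lies strictly beyond it, and therefore it is shared with another cell $\rho'$.

By (b), the common facet has the rank function
$$\sigma(X)=\rho(X\cap F)+(\rho/Z)(X\cap K),$$
and $\rho'\ge\sigma$. If $X$ is a nonempty subset of $K$, then $X\cup Z$ is not tight, since $Z$ is the blocker. Subtracting $a(Z)=q\rho(Z)-1$ from $a(X\cup Z)\le q\rho(X\cup Z)-2$ gives
$$a(X)\le q\sigma(X)-1.$$
The same inequality holds for nonempty $X\subseteq F$. A set $X$ that meets both $F$ and $K$ consequently has $a(X)\le q\sigma(X)-2$. So $\rho'$ admits $\mathbf a$.

It also follows that a set containing $i$ which is tight for $\rho'$ lies within $F$, has the same rank in both cells, and is tight for $\rho$. Hence $Z'\subseteq Z$, $\rho'(Z')=\rho(Z')$, and $Z'$ is connected in both cells.

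To prove (4), compare two faces. Let $G$ be the face of the old cell on which $x(Z')=\rho(Z')$ and $x(Z)=\rho(Z)$. Let $G'$ be the face of the new cell on which $x(Z')=\rho'(Z')$. By (b) and (c),
$$\dim G=n-1-\kappa\big((\rho|Z)/Z'\big)-\kappa(\rho/Z),\qquad \dim G'=n-1-\kappa(\rho'/Z').$$
On $G$ one has $x(K)=(\rho/Z)(K)$, that is, $x(F)=\rho(F)$. So $G$ lies in the common facet, and $G\subseteq G'$. By (a) applied to the chain $Z'\subseteq F$, the face $G'$ also contains a point with $x(F)=\rho'(F)>\rho(F)$. Therefore $\dim G'>\dim G$, which is (4). ∎

The pivots can be counted in two ways. The second uses a partition $\Pi$ of $E$ into *blocks*. Call $\Pi$ *respected* if both of the following hold in every cell $\rho$ that admits $\mathbf a$:

- The blocker of $i$, if there is one, is a union of blocks.
- Each block disjoint from a tight set $Z$ is connected in $\rho/Z$.

Put
$$\lambda(\Pi)=\sum_{Y\in\Pi}\rho_0(Y)-r.$$
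The partition into single elements is always respected. In the matroid case it has $\lambda(\Pi)=n-r$.

LEMMA 3. *Suppose $i$ has a blocker and (3) holds. The method reaches a cell that admits $\mathbf a+\mathbf e_i$ in at most $n-1$ pivots. If $\Pi$ is respected, it takes at most $\lambda(\Pi)-1$ pivots.*

*Proof.* While a blocker $Z$ exists, $|Z|+\kappa(\rho/Z)$ lies between 2 and $n$. Since $\kappa((\rho|Z)/Z')\le|Z|-|Z'|$, inequality (4) shows that this number falls at each pivot. That gives the first bound.

For a union of blocks $W$, put $\ell(W)=\sum_{Y\subseteq W}\rho_0(Y)-\rho(W)$, the sum being over blocks. Let $U\subseteq W$ be unions of blocks, with $U$ tight and $W$ connected. Each component $K$ of $(\rho|W)/U$ is a union of blocks, because $\Pi$ is respected. Because $W$ is connected,
$$(\rho/U)(K)=\rho(W)-\rho(W\setminus K)\le\rho(K)-1\le\sum_{Y\subseteq K}\rho_0(Y)-1.$$
Summing over the components gives
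$$\kappa\big((\rho|W)/U\big)\le\ell(W)-\ell(U).\tag{5}$$

Now consider $\ell(Z)+\kappa(\rho/Z)$. By (5) with $U=Z$ and $W=E$, it is at most $\lambda(\Pi)$. It is at least 2, since $\rho(Z)<b(Z)\le\rho_0(Z)$ forces $\ell(Z)\ge1$. Finally, $\ell(Z')$ has the same value in the old cell and the new. So (4), together with (5) for $U=Z'$ and $W=Z$, shows that this number too falls at each pivot. ∎

THEOREM 1. *Let $\mathbf a^*$ be a signature of order $q$ for $\rho_0$. Exactly one cell has this signature. From any cell that admits a vector $\mathbf a\le\mathbf a^*$ at order $q$, it is reached in at most $(n-1)(a^*(E)-a(E))$ pivots, all toward $(\mathbf a^*+\frac1n\mathbf 1)/q$. In the matroid case $n-1$ may be replaced by $n-r-1$.*

*Proof.* Add the missing tokens in any order, with the stated point as guide. It lies in $P$ by Lemma 1, and it satisfies (3). Lemma 3 gives the count and Lemma 1 the uniqueness. ∎

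In a nondegenerate transportation problem every cell has a signature of order 1, with $r-1$ tokens. Theorem 1 then gives Balinski's bound $(n-1)(r-1)$.

When the subdivision comes from a function $c$, the length of a step is found by a small ratio test. Take an integer point $\mathbf x$ of the facet. Then $\delta$ is the least value of $c(\mathbf y)-\mathbf u\mathbf y-v$ over the points $\mathbf y=\mathbf x+\mathbf e_g-\mathbf e_h$ of $P$ with $g\in F$ and $h\in K$. This is so because a point minimizes an M-convex function as soon as no single exchange improves it (Murota [2003], Chapter 6).

### Example

Take $n=3$, $r=2$ and $c(\mathbf x)=x_1^2+x_2^2+x_3^2$ on the triangle $\mathbf x\ge\mathbf 0$, $x(E)=2$. There are three corner cells, with the signatures $\mathbf e_1,\mathbf e_2,\mathbf e_3$ of order 1. The middle cell has none of that order.

Start in the first corner with $\mathbf a=\mathbf 0$, and add a token on 2. The blocker is $\{2,3\}$, so $K=\{1\}$, and the pivot leads to the middle cell. There the blocker is $\{2\}$ and $K=\{1,3\}$. A second pivot reaches the second corner. The path cannot avoid the middle cell, which is why signatures must be allowed to be partial.

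## 3. MEETING IN THE MIDDLE

In the matroid case no token at all is admitted at order 1. At order 2, however, a cell admits the incidence vector of each of its bases $B$, since
$$|B\cap F|\le\rho(F)\le2\rho(F)-1.$$
That supplies $r$ of the $2r-1$ tokens without a pivot.

The map $\mathbf x\mapsto\mathbf 1-\mathbf x$ replaces each matroid by its dual and preserves the diameter. The number $(r-1)(n-r-1)$ is unchanged too. In the matroid case I may therefore assume $r\le n-r$.

THEOREM 2. *Every subdivision of the hypersimplex $\{\mathbf x\in[0,1]^n;\ x(E)=r\}$ into matroid base polytopes has diameter at most $2(r-1)(n-r-1)$.*

*Proof.* Take two cells. Neither matroid has a loop, so they have bases $B$ and $B'$ that both contain the element 1. Since $|B\cup B'|\le2r-1\le n$, there is a set $A\supseteq B\cup B'$ with $2r-1$ elements.

Here $\rho_0(F)=\min(|F|,r)$, so the incidence vector of $A$ is a signature of order 2 for $\rho_0$. Each of the two cells admits all but $r-1$ of its tokens. By Theorem 1, each is within $(r-1)(n-r-1)$ pivots of the one cell that has this signature. ∎

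A general $\rho_0$ may have no signature of small order. A circuit on $n$ elements has none of order below $n-1$. The remedy is to double the order repeatedly. The first bound of Lemma 3 would then cost a logarithmic factor. The second avoids it, because the tokens become cheaper as they become smaller.

Let $\mathbf a^\circ$ be maximal among the vectors that $\rho_0$ admits at order $q$. Every element then lies in a tight set, so by Lemma 1 the maximal tight sets form a partition $\Pi$ of $E$. Let $k$ be the number of blocks. Any rank function that admits $\mathbf a^\circ$ at order $q$ admits $2\mathbf a^\circ$ at order $2q$. By parity no set is then tight, so the first token added to $2\mathbf a^\circ$ needs no pivot.

LEMMA 4. *In this situation $\lambda(\Pi)\le(k-1)/q$. Let $\rho_0$ admit $\mathbf a\ge2\mathbf a^\circ$ at order $2q$.*

(i) *The vector $\mathbf a-2\mathbf a^\circ$ has at most one token in each block.*

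(ii) *For $\rho_0$, and for every cell that admits $\mathbf a$, the maximal tight sets of $\mathbf a$ are unions of blocks.*

(iii) *If $q\ge2$, then $\Pi$ is respected when a token is added to $\mathbf a$.*

*Proof.* Summing over the blocks gives $q\sum_Y\rho_0(Y)-k=a^\circ(E)\le qr-1$. This is the bound on $\lambda(\Pi)$. Part (i) follows from $a(Y)\le2q\rho_0(Y)-1=2a^\circ(Y)+1$.

Let $\rho$ be $\rho_0$ or a cell that admits $\mathbf a$. From $2a^\circ(F)\le2q\rho(F)-1$ and parity, $\rho$ admits $\mathbf a^\circ$ at order $q$. Since $\rho\le\rho_0$, each block $Y$ has $\rho(Y)=\rho_0(Y)$ and is tight for $\mathbf a^\circ$. In particular it is connected for $\rho$.

Put $g(F)=2q\rho(F)-1-a(F)$, and let $Z$ be a maximal tight set of $\mathbf a$ that meets $Y$. If $Y$ has an extra token, it is tight, and so $Y\subseteq Z$. If it has none, then $g(Y)=1$, while $g(Y\cap Z)$ is odd and hence at least 1. Submodularity gives $g(Y\cup Z)\le0$, and again $Y\subseteq Z$. This proves (ii).

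Now let $Z$ be any tight set of $\mathbf a$ disjoint from $Y$. Then
$$2q\big(\rho(Y)+\rho(Z)\big)-3\le a(Y\cup Z)\le2q\rho(Y\cup Z)-1.$$
For $q\ge2$ this forces $\rho(Y\cup Z)=\rho(Y)+\rho(Z)$. So $\rho/Z$ agrees with $\rho$ on the subsets of $Y$, and $Y$ is connected in $\rho/Z$. Together with (ii), this proves (iii). ∎

THEOREM 3. *Every subdivision of an $(n-1)$-dimensional base polytope of rank $r$ into base polytopes has diameter at most $2(n-1)(r+2n-3)$. In the matroid case its diameter is at most $12(r-1)(n-r-1)$.*

*Proof.* Construct a sequence of vectors from $\rho_0$ alone. Begin with a maximal vector at order 1. Double it, extend the result to a maximal vector at order 2, and continue through the orders $4,8,\dots$ until there is only one block.

This must happen by the time $q\ge n$. Indeed, $k\ge2$ implies $\lambda(\Pi)\ge1$, because $E$ is connected, and then $q\le k-1$ by Lemma 4. The last vector is a signature $\mathbf a^*$ of some order $Q$. The point $(\mathbf a^*+\frac1n\mathbf 1)/Q$ is a guide for every token of the sequence.

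Start from any cell and add the tokens in this order. The path ends at the unique cell with signature $\mathbf a^*$. So the diameter is at most twice the greatest length of such a path.

Let $k_2$ be the number of blocks at order 2. By Lemma 4(ii) the number of blocks never increases. For $q\ge2$, the passage from order $q$ to order $2q$ adds at most $k_2$ tokens. The first needs no pivot, and by Lemmas 3 and 4 each of the others needs at most $(k_2-1)/q$. All orders beyond 2 together therefore need at most
$$(k_2-1)^2\left(\tfrac12+\tfrac14+\cdots\right)=(k_2-1)^2$$
pivots.

In general, order 1 needs at most $(r-1)(n-1)$ pivots, order 2 needs at most $(n-1)^2$, and $k_2\le n$. The total is at most $(n-1)(r+2n-3)$.

In the matroid case assume $r\le n-r$. There are no tokens at order 1. At order 2 there are at most $2r-1$, and the first needs no pivot, so they need at most $2(r-1)(n-r-1)$ pivots. Each block at order 2 holds a token. Hence $k_2\le2r-1$, and
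$$(k_2-1)^2\le4(r-1)^2\le4(r-1)(n-r-1).$$
The total is at most $6(r-1)(n-r-1)$. ∎

## 4. ADJOINING AN OBJECTIVE

So far the guide has served only to choose the component $K$. By (1), that choice also makes the procedure a simplex method on $D(c)$. The first result is the counterpart of Balinski's algorithm.

THEOREM 4. *Let $c$ be M-convex, let $r=n$, and let $\mathbf 1$ lie in the relative interior of the $(n-1)$-dimensional polytope $P$. From any vertex of $D(c)$, the method maximizes $\mathbf 1\mathbf u+v$ in at most $(n-1)(n-2)$ pivots, none of which decreases the objective.*

*Proof.* In the initial cell $\sum_j\rho(\{j\})>n$, because $E$ is connected. So some $j$ has $\rho(\{j\})\ge2$, and the cell admits $\mathbf e_j$ at order 1.

Choose $h\ne j$ and put $\mathbf a^*=\mathbf 1-\mathbf e_h$. Since $|F|\le\rho_0(F)-1$ for every nonempty $F\neq E$, this is a signature of order 1 for $\rho_0$. Theorem 1 reaches its cell by adding $n-2$ tokens. By (2) that cell contains $\mathbf a^*+\mathbf e_h=\mathbf 1$, so it is optimal.

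Each pivot is through a facet with $a^*(F)+|F|/n>\rho(F)$. Hence $|F|\ge a^*(F)\ge\rho(F)$, and the change (1) is nonnegative. ∎

Two applications follow. Both use the closure of M-convexity under convolution (Murota [2003], Chapters 6 and 9).

*Matroid intersection.* Let $c_1,c_2$ be valuated matroids, finite on all $p$-subsets of $E$, where $0<p<n$. The problem is to minimize $c_1(B)+c_2(B)$. Let $c(\mathbf x)$ be the least value of $c_1(B_1)+c_2(B_2)$ over pairs for which $\mathbf x$ is the sum of the incidence vectors of $B_1$ and $E\setminus B_2$. Then $c$ is M-convex, and $c(\mathbf 1)$ is the value sought. Theorem 4 applies because
$$\rho_0(F)=\min(|F|,p)+\min(|F|,n-p)>|F|$$
for nonempty $F\ne E$. The final $\mathbf u$ is an optimal weight splitting: $B$ is optimal exactly when it minimizes both $c_1(B)-u(B)$ and $c_2(B)+u(B)$.

If $c_1$ is finite only on the bases of some matroid, replace it by $Y\mapsto\min_B(c_1(B)+M|Y\setminus B|)$, and do likewise for $c_2$. These are valuated matroids, being induced through a bipartite graph (Murota [2003], Chapter 9). For large $M$ the optimal solutions are unchanged, provided a common basis exists. This covers weighted matroid intersection.

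*Gross substitutes.* Let there be $n$ goods, one unit of each, and $m\ge2$ buyers whose valuations are finite on all bundles and have the gross substitutes property. Let $-c(\mathbf x)$ be the greatest total value obtainable by distributing a stock $\mathbf x$ of $n$ units. This function is M-convex (Fujishige and Yang [2003], Murota [2003]), and $\rho_0(F)=\min(m|F|,n)$. Theorem 4 gives the optimal welfare, and equilibrium prices up to a common additive constant. The bound on the number of pivots does not depend on $m$.

For a general objective, the tokens can be read from its binary expansion.

THEOREM 5. *Let $\mathbf b\in P$. Let $\eta$ be the least positive fractional part of the numbers $b(F)$, or 1 if all are integers. From any cell, the method reaches a cell containing $\mathbf b$ in at most*
$$(n-1)\big(r-1+n\lceil\log_2(n/\eta)\rceil\big)$$
*pivots, all toward $\mathbf b$. Whatever $\eta$ may be, there exists such a path with $O(nr+n^3\log n)$ pivots.*

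*Proof.* For $q=1,2,4,\dots$ put $a^q_i=\max(\lceil qb_i\rceil-1,0)$. Then $a_i^q<qb_i$ whenever $b_i>0$, so $\mathbf b$ is a guide for every token of $\mathbf a^q$. The vector $\mathbf a^1$ has at most $r-1$ tokens, and
$$2\mathbf a^q\le\mathbf a^{2q}\le2\mathbf a^q+\mathbf 1.$$
By Lemma 3, the stated number of pivots reaches a cell $\rho$ that admits $\mathbf a^q$ for some $q\ge n/\eta$. In that cell $qb(F)\le a^q(F)+n<q\rho(F)+n$, so $b(F)-\rho(F)<\eta$ for every nonempty $F$. A positive difference would be at least $\eta$. Hence the cell contains $\mathbf b$.

For the last claim, cut $P$ by all hyperplanes $x(F)=t$ with $t$ an integer. Let $C$ be the face of this arrangement that has $\mathbf b$ in its relative interior. Let $\mathbf b'$ be the average of $\dim C+1\le n$ affinely independent vertices of $C$. Then $\mathbf b'$ is also in the relative interior of $C$. So $\mathbf b$ and $\mathbf b'$ lie in the same cells, and the same pivots are toward each.

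Every vertex of $C$ solves a nonsingular $0$–$1$ system of order $n$ with integer right-hand side. By Hadamard's inequality its coordinates have a common denominator at most $n^{n/2}$. On $C$, each $x(F)$ stays between two consecutive integers. It follows that $\mathbf b'$ has $\eta\ge n^{-1-n/2}$. Apply the first bound to $\mathbf b'$. ∎

It remains to see how much could be saved. The example is a close relative of the "no crossing" example of Balinski [1985].

THEOREM 6. *For $0<r<n$ there is a valuated matroid, finite on all $r$-sets, whose dual polyhedron has diameter at least $(r-1)(n-r-1)$. For every $n\ge2$ and $r\ge1$ there is an M-convex function whose dual polyhedron has diameter at least $(n-1)(r-1)$. In the setting of Theorem 4, $(n-1)(n-2)/2$ pivots can be necessary.*

*Proof.* Put $s_j=x_1+\dots+x_j$ and $c(\mathbf x)=\sum_{j<n}s_j^2$. Take for $P$ either the hypersimplex or the simplex $\mathbf x\ge\mathbf 0$, $x(E)=r$. A sum of convex functions of nested partial sums is M-convex on these domains (Murota [2003], Section 6.3).

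The hyperplanes on which some $s_j$ is an integer cut $P$ into pieces with integral vertices, since interval matrices are totally unimodular. Interpolate each $s_j^2$ linearly between consecutive integers. The sum is a convex extension of $c$ whose domains of linearity are these pieces. So the pieces are the cells. Each is labeled by the values $\lfloor s_j\rfloor$, $j<n$, on its interior, and a pivot changes one label by 1.

In the hypersimplex, the cell at the basis $\{1,\dots,r\}$ has labels $\min(j,r)-1$. The cell at the basis $\{n-r+1,\dots,n\}$ has labels $\max(0,j-n+r)$. The two sums of labels differ by $(r-1)(n-r-1)$.

In the simplex, the cell at $r\mathbf e_1$ has every label equal to $r-1$, and the cell at $r\mathbf e_n$ has every label 0. If $r=n$, a cell containing $\mathbf 1$ has its $j$th label at most $j$. Its distance from the cell at $n\mathbf e_1$ is therefore at least $\sum_{j<n}(n-1-j)=(n-1)(n-2)/2$. ∎

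## 5. REMARKS

For trees, signatures are in one-to-one correspondence with vertices. That is lost here: a cell may have many signatures of a given order, or none. What survives is that each signature of $\rho_0$ names exactly one cell. This is enough to give any two cells a place to meet, and the factor 2 in Theorem 2 is the cost of traveling there from both ends.

I do not know whether that cost is ever necessary. In particular, I have no valuated matroid of diameter greater than $(r-1)(n-r-1)$.

The logarithm of Theorem 5 disappears in Theorem 3 because maximal vectors tie the elements into blocks. A vector that must stay below a prescribed objective need not be maximal, so Lemma 4 does not apply to it. Whether every objective on a valuated matroid admits an improving path of $O(r(n-r))$ pivots is left open.
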